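\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\EE}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator*{\ave}{Ave}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Estimating singular values of random sums]{Estimating singular values of random sums of operator-valued bivariate functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

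\begin{abstract}
We estimate the expected number of singular values of $\sum_i\eps_i a(i,g(i))$ above a given level. Here $a$ is any measurable matrix-valued function, the $\eps_i$ are independent random signs independent of $g$, and the law of each pair $(g(i),g(j))$ is at most a constant multiple of the product of its marginals. The estimates are dimension-free and need no moments. They are given by one deterministic quantity: the total rank that must be deleted to make $a$ small in the row, column and supremum norms. The lower estimate holds level by level, and the upper one involves an average over lower levels. Together they determine the $r$-th moment of the Schatten $r$-norm for $0<r\le4$, up to constants independent of $r$. The exponent $4$ is sharp.

The proof works in finite von Neumann algebras. It yields a distributional form of the noncommutative Khintchine inequality, with absolute constants for the $r$-th powers throughout $0<r\le2$, and two-sided estimates at every level for sums of bounded symmetric free variables.
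\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

Kwapie\'n and Sch\"utt \cite{KS1,KS2}, and later Gordon, Litvak, Sch\"utt and Werner \cite{GLSW}, computed averages of the order statistics of
\begin{equation}\label{eq:sample}
 |a(1,g(1))|,\dots,|a(n,g(n))|,
\end{equation}
where $g$ is a random permutation or has independent values. Such formulas generate Orlicz norms and lead to embeddings into $L_1$. Lechner, Passenbrunner and Prochno \cite{LPP1,LPP2} found that very little randomness is needed. Let $I=\{1,\dots,n\}$, let $(\Omega,\mu)$ be a probability space, and let $\Pro$ be a probability measure on a collection $G$ of maps $I\to\Omega$. Suppose that for some $C_G\ge1$, all $i\ne j$ and all measurable $A,B\subset\Omega$,
\begin{enumerate}[(i)]
\item $\Pro(g(i)\in A)=\mu(A)$,
\item $\Pro(g(i)\in A,\ g(j)\in B)\le C_G\,\mu(A)\mu(B)$.
\end{enumerate}
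By \cite[Theorem 1.1]{LPP2}, the expected sum of the $\ell$ largest numbers in \eqref{eq:sample} is then equivalent to $\int_0^\ell a^\downarrow(t)\dif t$, where $a^\downarrow$ is the decreasing rearrangement of $|a|$ on $I\times\Omega$.

The numbers \eqref{eq:sample} are the singular values of a diagonal matrix. We ask what takes the place of $a^\downarrow$ when $a$ has values in the complex $d\times d$ matrices $M_d$ and the summands of
\begin{equation}\label{eq:X}
 X=\sum_{i=1}^n\eps_i\,a(i,g(i))
\end{equation}
need not commute. Here the $\eps_i$ are independent symmetric signs, independent of $g$. Every sum of independent symmetric random matrices has this form in law.

For independent scalars, both the norms and the distribution of the sum are understood \cite{JS,HM}. For matrices, the Khintchine inequality in $L_r$ is due to Lust-Piquard \cite{LP} for $1<r<\infty$, to Lust-Piquard and Pisier \cite{LPi} for $r=1$, and to Pisier and Ricard \cite{PR} for $0<r<1$. Junge and Xu \cite{JX} proved the corresponding Rosenthal inequalities for $r>1$. The work closest to ours is that of Cadilhac \cite{Cad}. He treats interpolation spaces between $L_r$-spaces and finds a deterministic expression that covers $r<2$ and $r>2$ together; see also \cite{DR,CR}. These results compare norms or $K$-functionals, and for $r<1$ their constants depend on $r$. Free probability gives much finer information when the sum is sufficiently noncommutative \cite{BBH}. At the endpoint $r=0$ there is an algebraic statement \cite{Fla,FR}: the rank of a generic linear combination of matrices is, up to a factor $2$, the least number of rows and columns that cover all of them in suitable bases.

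We show that a covering number of this kind governs the singular values at every level. Let $\sigma$ be the product of the counting measure on $I$ with $\mu$. For measurable $a,b:I\times\Omega\to M_d$, put
\begin{align*}
 \tn b&=\max\Big\{\operatorname*{ess\,sup}\|b\|,\ \Big\|\int bb^*\dif\sigma\Big\|^{1/2},\ \Big\|\int b^*b\dif\sigma\Big\|^{1/2}\Big\},\\
 \rho(a)&=\inf_{p,q}\Big\{\rk p+\rk q+\int\rk(p^\perp a\,q^\perp)\dif\sigma\Big\}.
\end{align*}
The infimum runs over fixed orthogonal projections $p,q\in M_d$, and $p^\perp=1-p$. Thus $\rho$ is the cost of erasing $a$ by deleting rows, columns and parts of individual summands. Define
\begin{equation}\label{eq:N}
 N_a(\lambda)=\inf\{\rho(a-b):\tn b\le\lambda\},\qquad
 a^\sharp(t)=\inf\{\lambda>0:N_a(\lambda)\le t\}.
\end{equation}
Neither depends on $G$. We write $s_k(X)$ for the singular values of $X$, and $\nu(X,\lambda)$ for the number of them that exceed $\lambda$.

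\begin{thm}\label{thm:main}
Assume {\rm(i)} and {\rm(ii)}. For all $n,d$, every measurable $a:I\times\Omega\to M_d$ and every $\lambda>0$, the sum \eqref{eq:X} satisfies
\begin{equation}\label{eq:main}
 c\,N_a(36\lambda)\le\E\,\nu(X,\lambda)\le C\int_0^1N_a(\lambda s)\,s^3\dif s,
\end{equation}
where $c=10^{-9}C_G^{-3}$ and $C$ is an absolute constant times $C_G$. If $g(1),\dots,g(n)$ are independent, then $s^3$ may be replaced by $s^{\theta-1}$ for any $\theta>2$, with $C$ depending only on $\theta$.
\end{thm}

Let $\F_\theta$ be the class of non-decreasing $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(s)/s^\theta$ is non-increasing. It contains $s^r$ for $0<r\le\theta$, and also $\one_{(0,\infty)}$.

\begin{cor}\label{cor:main}
Under {\rm(i)} and {\rm(ii)}, for every $\varphi\in\F_4$,
\[
 \E\sum_{k=1}^d\varphi(s_k(X))\simeq\int_0^\infty\varphi(a^\sharp(t))\dif t,
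\]
with constants depending only on $C_G$.
\end{cor}

So one function $a^\sharp$ gives the expected rank and all the moments $\E\|X\|_r^r$, $0<r\le4$, of the Schatten norms. If $d=1$ and $\mu$ has no atoms, then $a^\sharp$ vanishes on $[1,\infty)$, and on $(0,1)$ it is the familiar expression
\[
 a^\sharp(t)=\max\Big\{a^\downarrow(t),\Big(\int_t^na^\downarrow(s)^2\dif s\Big)^{1/2}\Big\}.
\]
The exponent $4$ cannot be raised, and the average in \eqref{eq:main} cannot be dropped (Section \ref{sec:sharp}). We claim no two-sided estimate for the operator norm or for Ky Fan norms, where logarithmic factors are known to occur.

The proof works in any von Neumann algebra with a finite trace $\tau$, where $\nu(y,\lambda)=\tau(\one_{(\lambda,\infty)}(|y|))$. To our knowledge, its consequences are new even for deterministic coefficients.

\begin{thm}\label{thm:khintchine}
There is an absolute constant $C$ with the following property. Let $\NN$ be a von Neumann algebra with a normal faithful finite trace $\tau$, let $x_1,\dots,x_n\in\NN$, and let $\eta>0$. There is a decomposition $x_i=u_i+v_i$ in $\NN$ such that, for all $\lambda\ge\eta$,
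\[
 \nu\Big(\big(\textstyle\sum u_iu_i^*\big)^{1/2},\lambda\Big)+\nu\Big(\big(\textstyle\sum v_i^*v_i\big)^{1/2},\lambda\Big)
 \le C\,\E\,\nu\Big(\sum\eps_ix_i,\frac{\lambda}{360}\Big).
\]
If $\NN$ is finite-dimensional, one decomposition serves all $\lambda>0$. For every $\NN$ as above and every continuous $\varphi\in\F_2$,
\[
 \E\,\tau\varphi\Big(\Big|\sum\eps_ix_i\Big|\Big)\simeq
 \inf_{x_i=u_i+v_i}\Big\{\tau\varphi\Big(\big(\textstyle\sum u_iu_i^*\big)^{1/2}\Big)+\tau\varphi\Big(\big(\textstyle\sum v_i^*v_i\big)^{1/2}\Big)\Big\},
\]
with absolute constants.
\end{thm}

Taking $\varphi(s)=s^r$ gives the inequality of Pisier and Ricard with constant $C^{1/r}$. The scalars $x_1=x_2=1$ show that this is the right order as $r\to0$. Section \ref{sec:khintchine} contains a Rosenthal version under (i) and (ii). It also shows that, for bounded symmetric free variables, both sides of \eqref{eq:main} hold level by level.

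Our last statement concerns small probability spaces, which were a main theme of \cite{LPP2}.

\begin{thm}\label{thm:small}
Let $n$ be a prime power. There is an explicit set $T\subset I^I\times\{-1,1\}^n$ of at most $4n^4$ points such that, for all $d$, all $a_{ij}\in M_d$ and all $\varphi\in\F_4$,
\[
 \ave_{(g,\eps)\in T}\tr\varphi\Big(\Big|\sum_i\eps_ia_{ig(i)}\Big|\Big)\simeq
 \ave_{\pi\in\mathfrak S_n,\ \eps\in\{-1,1\}^n}\tr\varphi\Big(\Big|\sum_i\eps_ia_{i\pi(i)}\Big|\Big),
\]
with absolute constants.
\end{thm}

The lower estimate in \cite{LPP2} applies the Paley--Zygmund inequality to a level set of $a$. In our setting the right ``level set'' must first be found. We obtain it by multiplying $a$ on both sides by two positive contractions that solve a nonlinear fixed point equation. This equation is a truncated relative of the Dyson equation \cite{HRS}, of operator scaling \cite{Gur} and of Forster's position \cite{For}. Scaling followed by a moment comparison was used to bound ranks in \cite{DSW}, and an optimal decomposition plays a related role in \cite{Cad}.

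Section \ref{sec:prel} collects the tools that we quote. Section \ref{sec:proof} proves Theorem \ref{thm:main} and Corollary \ref{cor:main}. Theorem \ref{thm:khintchine} is proved in Section \ref{sec:khintchine}. Section \ref{sec:matrices} contains Theorem \ref{thm:small}, two applications to random matrices, and the examples showing sharpness.

\section{Notation and preliminaries}\label{sec:prel}

Throughout, $\M$ is a von Neumann algebra with a normal faithful finite trace $\tau$. We do not normalize $\tau$, and no constant depends on $\tau(1)$. The affiliated operators form a $*$-algebra $L_0(\M)$. We write $\|y\|$ for the operator norm, $\|y\|_r^r=\tau(|y|^r)$ and $\rk y=\nu(y,0)$. Matrix units are denoted by $E_{ij}$.

The following facts can be found in \cite{FK}. The rank is subadditive and does not increase under multiplication. Moreover,
\[
 \nu(y^*,\lambda)=\nu(y,\lambda)=\min\{\rk(y-y'):\|y'\|\le\lambda\}.
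\]
We use these consequences without comment:
\begin{gather*}
 \nu(y+y',\lambda+\lambda')\le\nu(y,\lambda)+\nu(y',\lambda'),\\
 \nu(uyv,\|u\|\|v\|\lambda)\le\nu(y,\lambda),\qquad
 \nu(y,\lambda)\le\lambda^{-2}\|y\|_2^2.
\end{gather*}
Integrating $\nu(y,s)\le\rk(y-y')+\nu(y',s)$ against $\theta s^{\theta-1}\dif s$ over $(0,\lambda)$ gives
\begin{equation}\label{eq:trunc}
 \tau\big(\min(|y|,\lambda)^\theta\big)\le\lambda^\theta\rk(y-y')+\|y'\|_\theta^\theta.
\end{equation}

\begin{lemma}\label{lem:mixture}
For each $\varphi\in\F_\theta$ there is an increasing sequence of functions $\int\min(s,\lambda)^\theta\dif\kappa_k(\lambda)$, with positive measures $\kappa_k$, whose limit lies between $\varphi$ and $2\varphi$.
\end{lemma}

\begin{proof}
The function $\psi(s)=\varphi(s^{1/\theta})$ satisfies $\psi(s)\le(1+s/t)\psi(t)$ for $s,t>0$. Its least concave majorant on $(0,\infty)$ is therefore at most $2\psi$. This majorant has the form $\alpha+\beta s+\int\min(s,t)\dif\kappa(t)$ with $\alpha,\beta\ge0$ and $\kappa\ge0$. The first two terms are the increasing limits of $\alpha\min(ks,1)$ and $\beta\min(s,k)$.
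\end{proof}

The next two results are used only for upper estimates, in the independent and the free case respectively.

\begin{thm}[Junge--Xu \cite{JX}]\label{thm:JX}
Let $2\le\theta<\infty$, and let $Z_i$ be bounded, independent, centered random matrices. Then
\[
 \E\Big\|\sum Z_i\Big\|_\theta^\theta\le C_\theta\Big(\Big\|\big(\textstyle\sum\E Z_iZ_i^*\big)^{1/2}\Big\|_\theta^\theta+\Big\|\big(\textstyle\sum\E Z_i^*Z_i\big)^{1/2}\Big\|_\theta^\theta+\sum\E\|Z_i\|_\theta^\theta\Big).
\]
\end{thm}

\begin{thm}[Voiculescu \cite{Voi}, Junge \cite{Ju}]\label{thm:Voi}
Let $b_1,\dots,b_n\in\M$ be free over a von Neumann subalgebra with trace-preserving conditional expectation $\EE$, and let $\EE b_i=0$. Then
\[
 \Big\|\sum b_i\Big\|\le\max_i\|b_i\|+\Big\|\sum\EE(b_ib_i^*)\Big\|^{1/2}+\Big\|\sum\EE(b_i^*b_i)\Big\|^{1/2}.
\]
\end{thm}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Preparatory definitions and results}\label{sec:setting}

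Let $\M_1,\dots,\M_n$ be von Neumann subalgebras of $\M$ containing a common unital von Neumann subalgebra $\NN$. Let $\EE:\M\to\NN$ be the trace-preserving conditional expectation. In place of (i) and (ii), we assume that for some $C_G\ge1$,
\begin{equation}\label{eq:pair}
 \tau(yy')\le C_G\,\tau(\EE y\,\EE y')\qquad
 (0\le y\in\M_i,\ 0\le y'\in\M_j,\ i\ne j).
\end{equation}
This holds with $C_G=1$ when all the algebras coincide, and also when the $\M_i$ are free over $\NN$.

The sign vector $\eps$ is uniformly distributed on a subgroup $H\subset\{-1,1\}^n$. We require only that any four or fewer of its coordinates be independent symmetric signs. The whole cube is one such subgroup. In this abstract setting, $\E$ is the average over the signs.

A \emph{sequence} is a tuple $z=(z_i)_{i\in I}$ with $z_i\in L_0(\M_i)$. It is \emph{bounded} if $z_i\in\M_i$ for all $i$. Put $X_z=\sum\eps_iz_i$ and
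\[
 \rho(z)=\inf\Big\{\tau(p)+\tau(q)+\sum_i\rk(p^\perp z_iq^\perp):p,q\in\NN\text{ projections}\Big\}.
\]
For bounded $z$, put $\|z\|_2^2=\sum\|z_i\|_2^2$ and
\begin{gather*}
 \Row(z)=\Big(\sum\EE(z_iz_i^*)\Big)^{1/2},\qquad
 \Col(z)=\Big(\sum\EE(z_i^*z_i)\Big)^{1/2},\\
 \tn z=\max\big\{\max_i\|z_i\|,\ \|\Row(z)\|,\ \|\Col(z)\|\big\}.
\end{gather*}
Define $N_x$ and $x^\sharp$ for a sequence $x$ as in \eqref{eq:N}. We shall prove the following general form of Theorem \ref{thm:main}.

\begin{thm}\label{thm:general}
In this setting, let $x$ be a sequence and let $\lambda>0$.
\begin{enumerate}[(a)]
\item We have $N_x(36\lambda)\le10^9C_G^3\,\E\,\nu(X_x,\lambda)$.
\item Suppose that $\theta>2$, $D\ge1$, and that every bounded sequence $b$ satisfies
\begin{equation}\label{eq:ros}
 \E\|X_b\|_\theta^\theta\le D\Big(\|\Row(b)\|_\theta^\theta+\|\Col(b)\|_\theta^\theta+\sum\|b_i\|_\theta^\theta\Big).
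\end{equation}
Then
\[
 \E\,\tau\big(\min(|X_x|/\lambda,1)^\theta\big)\le C_\theta D\int_0^1N_x(\lambda s)s^{\theta-1}\dif s.
\]
\end{enumerate}
\end{thm}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item The functional $\rho$ is subadditive, and for every choice of signs
\[
 \rk X_z\le\rho(z)\le\min\Big\{\tau(1),\sum\rk z_i\Big\}.
\]
\item The functional $\tn\cdot$ is a norm. It does not increase under multiplication on either side by a contraction in $\NN$.
\item Every bounded sequence satisfies $\|z\|_2^2\le\tn z^2\rho(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For subadditivity, use the projections $p\vee p'$ and $q\vee q'$. The lower bound in (a) follows from
\begin{equation}\label{eq:split}
 z=pz+p^\perp zq+p^\perp zq^\perp,
\end{equation}
and the upper bounds come from $(p,q)=(1,0)$ and $(0,0)$.

The quantity $\|\Row(z)\|$ is a supremum of Hilbertian seminorms, one for each state of $\NN$. For contractions $u,v\in\NN$ we have $\Row(uzv)^2\le u\Row(z)^2u^*$. The same applies to $\Col$, which proves (b).

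The three terms of \eqref{eq:split} are orthogonal. Their squared $2$-norms are at most $\tau(p\Row(z)^2)$, $\tau(q\Col(z)^2)$ and $\sum\|z_i\|^2\rk(p^\perp z_iq^\perp)$. This gives (c).
\end{proof}

\begin{lemma}\label{lem:fourth}
Every bounded sequence $b$ satisfies
\[
 \E\|X_b\|_4^4\le\sum\|b_i\|_4^4+C_G\|\Row(b)\|_4^4+2C_G\|\Col(b)\|_4^4.
\]
In particular, \eqref{eq:ros} holds with $\theta=4$ and $D=2C_G$.
\end{lemma}

\begin{proof}
Expanding the fourth power gives
\[
 \E\|X_b\|_4^4=\sum_i\|b_i\|_4^4+\sum_{i\ne j}\Big(\tau(b_ib_i^*b_jb_j^*)+\tau(b_i^*b_ib_j^*b_j)+\tau\big((b_ib_j^*)^2\big)\Big).
\]
The last trace has modulus at most $\|b_ib_j^*\|_2^2=\tau(b_i^*b_ib_j^*b_j)$. Now apply \eqref{eq:pair}.
\end{proof}

\subsection{Reduction to balanced sequences}

The next proposition supplies the projections needed for the lower estimate. It uses no independence.

\begin{proposition}\label{prop:scale}
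For every bounded sequence $x$ there are invertible positive contractions $P,Q\in\NN$ such that $z_i=P^{1/2}x_iQ^{1/2}$ satisfies
\begin{equation}\label{eq:balance}
 \sum_i\EE\Big(\frac{z_iz_i^*}{1+z_iz_i^*}\Big)=1-P,\qquad
 \sum_i\EE\Big(\frac{z_i^*z_i}{1+z_i^*z_i}\Big)=1-Q.
\end{equation}
\end{proposition}

\begin{proof}
Let $L=\sum\|x_i\|^2$ and $\eta=(1+L)^{-1}$. For $P,Q\in\NN$ with $\eta\le P,Q\le1$, set
\begin{align*}
 \Phi(P,Q)&=\sum\EE\big(x_i(Q^{-1}+x_i^*Px_i)^{-1}x_i^*\big),\\
 \Psi(P,Q)&=\sum\EE\big(x_i^*(P^{-1}+x_iQx_i^*)^{-1}x_i\big).
\end{align*}
Both operators lie between $0$ and $L$. Hence
\[
 \Gamma(P,Q)=\big((1+\Phi(P,Q))^{-1},(1+\Psi(P,Q))^{-1}\big)
\]
is again such a pair.

Write $(P',Q')\preceq(P,Q)$ if $P'\le P$ and $Q'\ge Q$. Since inversion reverses the operator order, this relation implies $\Phi(P',Q')\ge\Phi(P,Q)$ and $\Psi(P',Q')\le\Psi(P,Q)$. Thus $\Gamma$ preserves $\preceq$.

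The pair $(1,\eta)$ is the largest one for this order. Its iterates under $\Gamma$ are therefore monotone in each coordinate, and converge in $L_2(\NN)$. Multiplication, $\EE$, and inversion of positive operators bounded uniformly from below are $L_2$-continuous on norm-bounded sets. The limit is thus a fixed point:
\[
 P^{-1}=1+\Phi(P,Q),\qquad Q^{-1}=1+\Psi(P,Q).
\]
Multiply the first equation on both sides by $P^{1/2}$, and use
\[
 P^{1/2}x_i(Q^{-1}+x_i^*Px_i)^{-1}x_i^*P^{1/2}=z_i(1+z_i^*z_i)^{-1}z_i^*=\frac{z_iz_i^*}{1+z_iz_i^*}.
\]
This gives the first identity in \eqref{eq:balance}. The second follows in the same way.
\end{proof}

We fix a bounded $x$ and the associated $P,Q,z$ until the end of Section \ref{sec:lower}. Split $z_i$ into a large and a small part by setting
\[
 e_i=\one_{(1,\infty)}(z_iz_i^*),\quad f_i=\one_{(1,\infty)}(z_i^*z_i),\quad
 h_i=e_iz_i=z_if_i,\quad y_i=z_i-h_i.
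\]
All these operators belong to $\M_i$. We have $\|y_i\|\le1$, $e_iy_i=0$ and $e_i+y_iy_i^*=\min(z_iz_i^*,1)$. Since $\frac{s}{1+s}\le\min(s,1)\le\frac{2s}{1+s}$, the identities \eqref{eq:balance} give
\begin{equation}\label{eq:two}
 1-P\le\sum\EE(e_i+y_iy_i^*)\le2,\qquad
 1-Q\le\sum\EE(f_i+y_i^*y_i)\le2.
\end{equation}
Finally, put
\begin{gather*}
 p=\one_{[0,1/2)}(P),\qquad q=\one_{[0,1/2)}(Q),\\
 m=\sum\tau(e_i)=\sum\tau(f_i),\qquad \Lambda=\E\,\nu(X_z,1/12).
\end{gather*}

\begin{lemma}\label{lem:cover}
We have $N_x(3)\le\tau(p)+\tau(q)+m$ and $\Lambda\le\E\,\nu(X_x,1/12)$.
\end{lemma}

\begin{proof}
Let $b_i=p^\perp P^{-1/2}y_iQ^{-1/2}q^\perp$. The factors on either side of $y_i$ have norm at most $\sqrt2$, and $\tn y\le\sqrt2$ by \eqref{eq:two}. Hence $\tn b\le\sqrt8<3$. Moreover,
\[
 p^\perp(x_i-b_i)q^\perp=p^\perp P^{-1/2}h_iQ^{-1/2}q^\perp
\]
has rank at most $\tau(e_i)$. The second assertion holds because $X_z=P^{1/2}X_xQ^{1/2}$.
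\end{proof}

\subsection{The lower estimate}\label{sec:lower}

It remains to bound $m$, $\tau(p)$ and $\tau(q)$ by $\Lambda$. We have no useful upper bound for the large parts $h_i$, so moments cannot be applied to them. Instead, we thin out the sum until their supports are nearly orthogonal.

\begin{proposition}\label{prop:large}
We have $m\le1.5\cdot10^6\,C_G^2\Lambda$.
\end{proposition}

\begin{proof}
First fix the signs and a set $J\subset I$. Put $Z_J=\sum_{i\in J}\eps_iz_i$ and $Y_J=\sum_{i\in J}\eps_iy_i$. We work in $M_n\otimes\M$ with the trace $\tr\otimes\,\tau$, identifying $\M$ with $E_{11}\otimes\M$. With all indices ranging over $J$, define
\begin{gather*}
 U=\sum_iE_{1i}\otimes e_i,\qquad V=\sum_iE_{1i}\otimes f_i,\qquad K=\sum_iE_{ii}\otimes\eps_ih_i,\\
 A=\sum_{i\ne j}E_{ij}\otimes e_ie_j,\qquad B=\sum_{i\ne j}E_{ij}\otimes f_if_j.
\end{gather*}
Then $Z_J=UKV^*+Y_J$, $U^*U\le1+A$ and $V^*V\le1+B$. Since $h_i=e_ih_if_i$, we also have
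\[
 (1+A)K(1+B)=U^*Z_JV-U^*Y_JV.
\]
Let $\alpha=\|A\|_2^2$, $\beta=\|B\|_2^2$ and $\gamma=\|U^*Y_J\|_2^2$. Let $\Pi$ and $\Pi'$ be the spectral projections of $A$ and $B$ for $[-\frac12,\frac12]$. Their complements have traces at most $4\alpha$ and $4\beta$. The inverses of $1+A\Pi$ and $1+B\Pi'$ have norm at most $2$, while $\|U\Pi\|^2\le\frac32$ and $\|V\Pi'\|^2\le\frac32$. Therefore
\begin{align*}
 \sum_{i\in J}\tau(e_i)=\nu(K,1)
 &\le\nu\big((1+A\Pi)K(1+B\Pi'),\tfrac14\big)\\
 &\le\nu(U^*Z_JV,\tfrac18)+\nu(U^*Y_JV,\tfrac18)+4\alpha+4\beta.
\end{align*}
In the first term, replace $U,V$ by $U\Pi,V\Pi'$. In the second, replace $V$ by $V\Pi'$. This yields
\[
 \nu(U^*Z_JV,\tfrac18)\le\nu(Z_J,\tfrac1{12})+4\alpha+4\beta,\qquad
 \nu(U^*Y_JV,\tfrac18)\le96\gamma+4\beta.
\]
Altogether,
\begin{equation}\label{eq:thin}
 \sum_{i\in J}\tau(e_i)\le\nu(Z_J,\tfrac1{12})+96(\alpha+\gamma)+12\beta.
\end{equation}

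We now choose $J$ at random. Take $\delta=2^{-k}$ with $(864C_G)^{-1}<\delta\le(432C_G)^{-1}$. Let $\xi^1,\dots,\xi^k$ be uniform on $H$, independent of each other and of $\eps$, and set
\[
 J=\{i:\xi_i^1=\dots=\xi_i^k=1\}.
\]
One index belongs to $J$ with probability $\delta$, and two distinct indices do so with probability $\delta^2$. Expanding $\one_J(i)=\prod_l(1+\xi_i^l)/2$ writes $Z_J$ as the mean of $2^k$ sums. Each has the law of $X_z$, because $H$ is a group. Hence
\[
 \E\,\nu(Z_J,\tfrac1{12})\le\Lambda/\delta.
\]
Next, use the orthogonality of the signs, the relation $e_iy_i=0$, and then \eqref{eq:pair} and \eqref{eq:two}:
\begin{align*}
 \E(\alpha+\gamma)&=\delta^2\sum_{i\ne j}\tau\big(e_i(e_j+y_jy_j^*)\big)\le2C_G\delta^2m,\\
 \E\beta&=\delta^2\sum_{i\ne j}\tau(f_if_j)\le2C_G\delta^2m.
\end{align*}
Averaging \eqref{eq:thin} gives $\delta m\le\Lambda/\delta+216C_G\delta^2m$. The last term is at most $\delta m/2$, so $m\le2\Lambda/\delta^2\le2\cdot864^2C_G^2\Lambda$.
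\end{proof}

\begin{proposition}\label{prop:proj}
Both $\tau(p)$ and $\tau(q)$ are at most $8m+224C_G(\Lambda+m)$.
\end{proposition}

\begin{proof}
Put $W=pX_y$ and $s=\E\|W\|_2^2=\tau(p\Row(y)^2)$. By \eqref{eq:two} and the definition of $p$,
\[
 \tfrac12\tau(p)-m\le s\le2\tau(p).
\]
The sequence $py$ consists of contractions, and its squared row and column functions are at most $2$ and have trace $s$. Lemma \ref{lem:fourth} therefore gives
\[
 \E\|W\|_4^4\le7C_Gs\le14C_G\tau(p).
\]
Since $\rk W\le\tau(p)$, the singular values up to $\frac12$ contribute at most $\tau(p)/4$ to $\|W\|_2^2$. Applying the Cauchy--Schwarz inequality to the others, we obtain
\begin{align*}
 s&\le\tfrac14\tau(p)+\big(14C_G\tau(p)\,\E\,\nu(W,\tfrac12)\big)^{1/2}\\
  &\le\tfrac38\tau(p)+28C_G\,\E\,\nu(W,\tfrac12).
\end{align*}
Finally, $\rk(X_z-X_y)\le m$, so $\E\,\nu(W,\frac12)\le\Lambda+m$. Comparing the two bounds on $s$ proves the claim for $p$. For $q$, pass to adjoints.
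\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(a)]
By homogeneity, assume that $\lambda=1/12$. For bounded $x$, Lemma \ref{lem:cover} and Propositions \ref{prop:large} and \ref{prop:proj} give
\begin{equation}\label{eq:total}
 N_x(3)\le\tau(p)+\tau(q)+m\le10^9C_G^3\,\E\,\nu(X_x,1/12).
\end{equation}
For general $x$, replace $x_i$ by $x_i\one_{[0,R]}(|x_i|)$. This changes $N_x(3)$ and $\nu(X_x,1/12)$ by at most $\sum\nu(x_i,R)$, which tends to $0$ as $R\to\infty$.
\end{proof}

\subsection{The upper estimate}

\begin{proof}[Proof of Theorem \ref{thm:general}(b)]
Assume that $\lambda=1$. Fix $\eta>0$ and put $t_k=N_x(2^{-k})+\eta$ for $k\ge0$. Choose sequences $b^k$ with $\tn{b^k}\le2^{-k}$ and $\rho(x-b^k)\le t_k$, and write $b=b^0$. For $k\ge1$,
\[
 \tn{b^{k-1}-b^k}\le3\cdot2^{-k},\qquad \rho(b^{k-1}-b^k)\le2t_k.
\]
Lemma \ref{lem:basic}(c) now shows that
\begin{equation}\label{eq:chain}
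 \|b-b^l\|_2\le3\sqrt2\sum_{k=1}^l2^{-k}t_k^{1/2}.
\end{equation}

Let $T$ be any of the three positive contractions $\Row(b)$, $\Col(b)$ and $\bigoplus_i|b_i|$. We claim that
\begin{equation}\label{eq:T}
 \nu(T,2^{1-l})\le4^l\|b-b^l\|_2^2.
\end{equation}
For the direct sum, this follows from $\nu(b_i,2^{1-l})\le\nu(b_i-b_i^l,2^{-l})$. For the row function, let $e$ be its spectral projection for $(2^{1-l},\infty)$. From $\Row(b)^2\le2\Row(b^l)^2+2\Row(b-b^l)^2$ we get
\[
 4\cdot4^{-l}\tau(e)\le\tau(e\Row(b)^2)\le2\cdot4^{-l}\tau(e)+2\|b-b^l\|_2^2,
\]
which is \eqref{eq:T}. The column function is treated in the same way.

Decompose the spectrum of $T$ dyadically and apply \eqref{eq:T} and \eqref{eq:chain}:
\begin{align*}
 \|T\|_\theta^\theta
 &\le\sum_{l\ge2}2^{(2-l)\theta}\nu(T,2^{1-l})\\
 &\le18\cdot4^\theta\sum_{l\ge2}\Big(\sum_{k=1}^l2^{-(\theta/2-1)(l-k)}\big(2^{-\theta k}t_k\big)^{1/2}\Big)^2
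 \le C_\theta\sum_{k\ge1}2^{-\theta k}t_k.
\end{align*}
The last step is Young's convolution inequality, and it uses $\theta>2$. Since $\rk(X_x-X_b)\le t_0$, the estimates \eqref{eq:trunc} and \eqref{eq:ros} give
\[
 \E\,\tau\big(\min(|X_x|,1)^\theta\big)\le C_\theta D\sum_{k\ge0}2^{-\theta k}t_k.
\]
Let $\eta\to0$. As $N_x$ is non-increasing, the sum is at most $C_\theta\int_0^1N_x(s)s^{\theta-1}\dif s$.
\end{proof}

\subsection{Conclusion}\label{sec:conclusion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\M=L_\infty(G,\Pro;M_d)$ with $\tau=\int\tr\dif\Pro$. Let $\NN$ consist of the constant matrices, and let $\M_i$ consist of the functions of $g(i)$. By (i), sequences correspond to functions on $I\times\Omega$, and the definitions of Section \ref{sec:setting} agree with those of the introduction.

By (ii) and the monotone class theorem, the law of $(g(i),g(j))$ is at most $C_G\,\mu\otimes\mu$. The trace of a product of two positive matrices is non-negative, so \eqref{eq:pair} follows. Now apply Theorem \ref{thm:general} to $x_i=a(i,g(i))$. Hypothesis \eqref{eq:ros} is supplied by Lemma \ref{lem:fourth}, or by Theorem \ref{thm:JX} in the independent case.
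\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
We argue in the general setting of Section \ref{sec:setting}. By definition,
\[
 |\{x^\sharp>s\}|\le N_x(s)\le|\{x^\sharp\ge s\}|\qquad(s>0).
\]
Theorem \ref{thm:general}(a) thus compares the distribution functions of $x^\sharp$ and $36|X_x|$. Since $\varphi(36s)\le36^4\varphi(s)$, we obtain
\[
 \int_0^\infty\varphi(x^\sharp(t))\dif t\le36^4\cdot10^9C_G^3\,\E\,\tau\varphi(|X_x|).
\]
For the converse, note that
\[
 4\int_0^1N_x(\lambda s)s^3\dif s=\int_0^\infty\min(x^\sharp(t)/\lambda,1)^4\dif t.
\]
Theorem \ref{thm:general}(b) therefore gives the upper estimate for $\varphi(s)=\min(s,\lambda)^4$. Lemma \ref{lem:mixture} extends it to $\F_4$.
\end{proof}

\section{An application to the Khintchine and Rosenthal inequalities}\label{sec:khintchine}

\subsection{One decomposition for all levels}

We remain in the setting of Section \ref{sec:setting}. The projections in the definition of $N_x(\lambda)$ depend on $\lambda$. We now combine them.

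\begin{proposition}\label{prop:decomp}
Let $x$ be a bounded sequence and let $\eta>0$. There are bounded sequences $u,v,w$ with $x=u+v+w$ such that, for all $\lambda\ge\eta$,
\[
 \nu(\Row(u),\lambda)+\nu(\Col(v),\lambda)+\sum_i\nu(w_i,\lambda)\le12\,N_x(\lambda/10).
\]
Their $\tn\cdot$-norms are at most $5\tn x$. If all $\M_i$ equal $\NN$, one can take $w=0$.
\end{proposition}

\begin{proof}
We may assume that $\tn x=1$. Then $N_k:=N_x(2^{-k})$ is positive for $k\ge1$. Indeed, if it vanished, Lemma \ref{lem:basic}(c) would make $x$ an $L_2$-limit of sequences of norm at most $2^{-k}$. This is impossible, because the balls of $\tn\cdot$ are $L_2$-closed.

Put $b^0=x$. For $k\ge1$, choose $b^k$ with $\tn{b^k}\le2^{-k}$ and $\rho(x-b^k)<2N_k$. Fix $L\ge1$ with $2^{-L}\le\eta/5$. Starting from $k_0=0$, and as long as $k_j<L$, define
\[
 t_j=N_{k_j+1},\qquad k_{j+1}=\max\{k\le L:N_k\le2t_j\}.
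\]
The $k_j$ increase strictly until they reach $L$, and $t_{j+1}>2t_j$ whenever $t_{j+1}$ is defined. The differences $\Delta^j=b^{k_j}-b^{k_{j+1}}$ satisfy
\[
 x=b^L+\sum_j\Delta^j,\qquad \tn{\Delta^j}\le2\cdot2^{-k_j},\qquad \rho(\Delta^j)<6t_j.
\]
Choose projections $p_j,q_j$ witnessing the last inequality, and set
\[
 u=b^L+\sum_jp_j\Delta^j,\qquad
 v=\sum_jp_j^\perp\Delta^jq_j,\qquad
 w=\sum_jp_j^\perp\Delta^jq_j^\perp.
\]
The bound on their norms follows by summing a geometric series.

Given $\lambda\ge\eta$, let $\mathcal J=\{j:2^{-k_j}>\lambda/5\}$. Then
\[
 \tn{b^L}+\sum_{j\notin\mathcal J}\tn{\Delta^j}\le\lambda.
\]
For $e=\bigvee_{j\in\mathcal J}p_j$, it follows that $\|e^\perp\Row(u)\|=\|\Row(e^\perp u)\|\le\lambda$. Hence $\nu(\Row(u),\lambda)\le\sum_{j\in\mathcal J}\tau(p_j)$. Likewise,
\[
 \nu(\Col(v),\lambda)\le\sum_{j\in\mathcal J}\tau(q_j),\qquad
 \nu(w_i,\lambda)\le\sum_{j\in\mathcal J}\rk(p_j^\perp\Delta_i^jq_j^\perp).
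\]
The sum of all these bounds is at most $6\sum_{j\in\mathcal J}t_j$. Since the $t_j$ at least double, this is at most $12N_x(\lambda/10)$.

If all $\M_i$ equal $\NN$, enlarge $p_j$ by the left supports of the operators $p_j^\perp\Delta_i^jq_j^\perp$. The cost does not increase, and $w$ becomes zero.
\end{proof}

This gives a Rosenthal inequality which needs only \eqref{eq:pair}. It applies in particular to bounded functions $a$ under (i) and (ii).

\begin{cor}\label{cor:rosenthal}
For every bounded sequence $x$ and every continuous $\varphi\in\F_2$,
\[
 \E\,\tau\varphi(|X_x|)\simeq\inf_{x=u+v+w}\Big\{\tau\varphi(\Row(u))+\tau\varphi(\Col(v))+\sum_i\tau\varphi(|w_i|)\Big\}.
\]
The infimum is over bounded sequences, and the constants depend only on $C_G$. If all $\M_i$ equal $\NN$, it may be restricted to $w=0$.
\end{cor}

\begin{proof}
Combine Proposition \ref{prop:decomp} with Theorem \ref{thm:general}(a), and integrate against $\mathrm d\varphi(\lambda)$. The infimum is at most
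\[
 (n+2)\tau(1)\varphi(\eta)+12\cdot10^9C_G^3\,\E\,\tau\varphi(360|X_x|).
\]
Let $\eta\to0$ and use $\varphi(360s)\le360^2\varphi(s)$.

For the converse, Lemma \ref{lem:mixture} reduces us to $\varphi(s)=\min(s,\lambda)^2$. Given a decomposition, let $e$ and $f$ be the spectral projections of $\Row(u)$ and $\Col(v)$ for $(\lambda,\infty)$. Put
\[
 b_i=e^\perp u_i+v_if^\perp+w_i\one_{[0,\lambda]}(|w_i|).
\]
Then $\rk(X_x-X_b)\le\tau(e)+\tau(f)+\sum\nu(w_i,\lambda)$, and
\[
 \E\|X_b\|_2^2\le3\Big(\tau(e^\perp\Row(u)^2)+\tau(f^\perp\Col(v)^2)+\sum\big\|w_i\one_{[0,\lambda]}(|w_i|)\big\|_2^2\Big).
\]
By \eqref{eq:trunc}, $\E\,\tau\varphi(|X_x|)$ is at most three times the expression in braces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:khintchine}]
Take $\M=\M_i=\NN$, so that $C_G=1$. The first assertion follows from Proposition \ref{prop:decomp} and Theorem \ref{thm:general}(a), and the last one is Corollary \ref{cor:rosenthal}. In finite dimension, the decompositions have a convergent subsequence as $\eta\to0$. The limit serves all $\lambda>0$, since $\nu(\cdot,\lambda)$ is lower semicontinuous.
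\end{proof}

\subsection{Free variables}

Call $x_i\in\M_i$ \emph{symmetric} if some $*$-automorphism $\alpha_i$ of $\M_i$ preserves the trace, fixes $\NN$ pointwise and sends $x_i$ to $-x_i$. Semicircular variables with operator coefficients are an example.

\begin{thm}\label{thm:free}
Let $\M_1,\dots,\M_n$ be free over $\NN$, and let $x_i\in\M_i$ be symmetric. Then, for all $\lambda>0$,
\[
 10^{-9}N_x(36\lambda)\le\nu\Big(\sum_ix_i,\lambda\Big)\le2N_x(\lambda/3).
\]
\end{thm}

\begin{proof}
We have $\EE\alpha_i=\EE$, so $x_i$ and $-x_i$ have the same $\NN$-valued $*$-distribution. By freeness, all sums $\sum\eps_ix_i$ have the same $*$-moments. The lower estimate is thus Theorem \ref{thm:general}(a).

For the upper estimate, let $\tn b\le\lambda/3$ and put $b_i'=(b_i-\alpha_ib_i)/2$. Then $\EE b_i'=0$ and $\tn{b'}\le\lambda/3$, so Theorem \ref{thm:Voi} gives $\|\sum b_i'\|\le\lambda$. Also,
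\[
 2(x_i-b_i')=(x_i-b_i)-\alpha_i(x_i-b_i).
\]
Hence $\rk\sum(x_i-b_i')\le\rho(x-b')\le2\rho(x-b)$. Take the infimum over $b$.
\end{proof}

\section{An application to random matrices}\label{sec:matrices}

\subsection{A small probability space}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Identify $I=\Omega$ with the field $\mathbb F_n$, equipped with the uniform measure. Following \cite{LPP2}, let $G_0$ consist of the $n^2$ affine maps of this field. It satisfies (i) and (ii) with constant $1$, while $\mathfrak S_n$ satisfies them with constant $2$.

For the signs we use the dual BCH code, as in \cite{ABI}. Choose $k$ with $n<2^k\le2n$ and distinct nonzero elements $\zeta_i\in\mathbb F_{2^k}$. Let $H$ be the group of vectors
\[
 \big((-1)^{\operatorname{Tr}(\alpha\zeta_i+\beta\zeta_i^3)}\big)_{i\in I},\qquad\alpha,\beta\in\mathbb F_{2^k}.
\]
It has at most $4n^2$ elements, and any four or fewer coordinates are independent symmetric signs. Put $T=G_0\times H$. The proof of Corollary \ref{cor:main} covers both probability spaces, so both averages are equivalent to $\int_0^\infty\varphi(a^\sharp(t))\dif t$.
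\end{proof}

\subsection{Positive sums and independent entries}

For positive summands, no signs are needed.

\begin{cor}
Assume {\rm(i)} and {\rm(ii)}. Let $A:I\times\Omega\to M_d$ be measurable and positive semidefinite, and let $\omega_1,\dots,\omega_n$ be independent with law $\mu$. For every $\psi\in\F_2$,
\[
 \E\tr\psi\Big(\sum_iA(i,g(i))\Big)\simeq\E\tr\psi\Big(\sum_iA(i,\omega_i)\Big),
\]
with constants depending only on $C_G$. This includes every non-decreasing concave $\psi$ with $\psi(0)=0$.
\end{cor}

\begin{proof}
For $a(i,\omega)=E_{1i}\otimes A(i,\omega)^{1/2}$ we have $XX^*=E_{11}\otimes\sum_iA(i,g(i))$. Apply Corollary \ref{cor:main} to both models, with $\varphi(s)=\psi(s^2)$.
\end{proof}

For randomly signed entries, the covering number becomes combinatorial. The result is an analogue for singular values of K\H{o}nig's theorem on matchings.

\begin{cor}
Let $(\alpha_{jk})\in M_d$ and $X=(\eps_{jk}\alpha_{jk})$, with independent signs. Let $\kappa(\lambda)$ be the least total number of rows and columns of $(\alpha_{jk})$ whose deletion leaves a matrix in which every row and column has Euclidean norm at most $\lambda$. Then, for $\lambda>0$ and $\theta>2$,
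\[
 10^{-9}\kappa(36\lambda)\le\E\,\nu(X,\lambda)\le C_\theta\int_0^1\kappa(\lambda s)s^{\theta-1}\dif s.
\]
\end{cor}

\begin{proof}
Consider the deterministic sequence $x_{jk}=\alpha_{jk}E_{jk}$. Coordinate projections give $N_x\le\kappa$, so the upper estimate follows from Theorem \ref{thm:main}.

For the lower estimate, take $\lambda=1/12$. The iteration in Proposition \ref{prop:scale} preserves diagonal matrices, so $p$ and $q$ are coordinate projections. Exactly $m$ of the $h_{jk}$ are nonzero. Delete the rows containing these entries, the rows of $p$ and the columns of $q$. The remaining entries agree with those of the sequence $b$ in Lemma \ref{lem:cover}. Thus $\kappa(3)\le\tau(p)+\tau(q)+m$, and \eqref{eq:total} applies.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}

The affine family $G_0$ shows that the exponent $4$ cannot be raised. Take $d=1$ and $a(i,\omega)=\one_{\{\omega=0\}}$. Then $\tn a=1$, so $N_a\le\one_{(0,1)}$ and $a^\sharp\le\one_{(0,1)}$. The zero map has probability $n^{-2}$. For $r>4$, it follows that
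\[
 \E|X|^r\ge n^{-2}\,\E\Big|\sum_i\eps_i\Big|^r\ge n^{r/2-2}\longrightarrow\infty.
\]
Hence Corollary \ref{cor:main} fails for $\varphi(s)=s^r$. Nor can $s^3$ in \eqref{eq:main} be replaced by $s^{\theta-1}$ with $\theta>4$ under (i) and (ii) alone, since that would bound these moments for $4<r<\theta$.

Finally, take the constant scalar function $a=n^{-1/2}$. Then $N_a(\lambda)=0$ for $\lambda\ge1$, whereas $\Pro(|X|>\lambda)>0$ for all $\lambda<\sqrt n$. So, even for independent summands, the right-hand side of \eqref{eq:main} cannot be replaced by $CN_a(c\lambda)$ with absolute constants $c,C>0$.

\end{document}
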